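\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqN}{[\mathcal{N}]}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\title{Exact Injectivity Radii for Gromov-Wasserstein Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the $L^2$ injectivity radius of the Gromov-Wasserstein (GW)
exponential map at every real square matrix with uniform node weights. The matrix
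may be asymmetric or indefinite, and may have automorphisms or repeated nodes.
In the absence of automorphisms, the radius is exactly half the distance from the
matrix to its nearest relabeling. This replaces an $L^\infty$ estimate of
Chowdhury and Needham by a sharp $L^2$ formula, answering a question they posed.
For finite networks with arbitrary weights, we characterize the tangent vectors
that generate geodesics, and determine the radius of every blow-up up to
constants. We also give a necessary and sufficient condition for their formula
for the gradient of the Fr\'echet functional, and an explicit ball in which
Fr\'echet means are unique among networks of all sizes.
\end{abstract}

\section{Introduction}

Network data often arrive as square matrices whose rows and columns carry no
common labeling. The Gromov-Wasserstein (GW) distance compares two such matrices
by optimizing over soft matchings of their nodes. Building on the work of Sturm
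\cite{sturm}, Chowdhury and Needham \cite{CN} turned this distance into a tool
for statistics: the data are sent to a tangent space by a log map, analyzed
there as vectors, and returned by an exponential map.

Such a linearization is faithful only as long as straight segments in the
tangent space remain shortest paths. If nodes could only be matched by
permutations, it would be easy to say how long this lasts. A segment leaving a
matrix $A$ would stay shortest until it came closer to some relabeling of $A$.
Soft matchings supply a continuum of further competitors. Since the GW objective
is an indefinite quadratic form, they can beat every permutation.

This paper shows that they do not shrink the injectivity radius, apart from one
explicit exception involving two interchangeable nodes. We then work out the
consequences for geodesics, gradients and means.

\subsection{Previous Work}

The GW distance is due to M\'emoli \cite{memoli} and was extended to networks in
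\cite{CM}. Its geodesics and tangent spaces were described by Sturm
\cite{sturm}. Two results of \cite{CN} are our starting point. Proposition 5
there shows that a tangent vector $f$ at a finite network generates a geodesic if
$\|f\|_\infty$ is less than half the smallest gap between distinct edge weights.
Proposition 8 there gives a formula for the gradient of the Fr\'echet functional.
Section 5 of \cite{CN} asks for $L^2$ estimates of injectivity radii in place of
the $L^\infty$ bound, and for conditions under which the gradient flow converges.

This framework has since been carried over to partitioned networks \cite{zhang}
and applied to barycentric coordinates \cite{diaz}. Fr\'echet means have been
characterized by multi-marginal transport, and the averaging iteration has been
extended to infinite spaces \cite{BBS,BB}. Bauer, M\'emoli, Needham and Nishino
\cite{BMNN} classify geodesics and curvature bounds, and exhibit arbitrarily
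close networks joined by distinct geodesics. To our knowledge, the $L^2$
injectivity radius has not been determined before.

For hard matchings, the distance from a matrix to its nearest relabeling is
Jain's \emph{degree of asymmetry} \cite{jain}. Uniqueness of means in that
setting is studied in \cite{jain,kolaczyk}. Some optimal soft matching is known
to be a permutation when the objective is concave \cite{ML,SVP}. For symmetric
matrices, outside degenerate cases, concavity requires both to be conditionally
semidefinite of the same sign \cite{vayer}. Exact recovery is also known for
correlated random graphs \cite{lyzinski}, and for a different, convex relaxation
under spectral assumptions \cite{ABK}. Birkhoff decompositions, which we use as
well, are applied in \cite{HFM,BGG} to compare soft and hard matching costs up to
multiplicative factors. We obtain equality of the two costs below an explicit
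threshold, with no concavity, spectral or probabilistic assumption.

\subsection{Contributions}

Our main result, Theorem \ref{thm:inj}, is an exact formula for the $L^2$
injectivity radius of every uniformly weighted matrix. For a matrix $A$ without
nontrivial automorphisms it reads
\[
\inj(A)=\tfrac12\min_{\sigma\neq\id}\|A-A^\sigma\|,
\]
where $A^\sigma$ is $A$ relabeled by $\sigma$. The formula rests on Theorem
\ref{thm:hard}, which says that optimal couplings do not split nodes below a
threshold determined by transpositions and $3$-cycles alone.

Theorem \ref{thm:directions} treats the full setting of
\cite[Proposition 5]{CN}, with arbitrary weights and arbitrary blow-ups. It
replaces boundedness of the tangent vector by a necessary and sufficient
condition. Theorem \ref{thm:gradient} determines exactly when the gradient
formula of \cite[Proposition 8]{CN} holds. Corollary \ref{cor:mean} combines
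these results to give uniqueness of the mean and exponential convergence of the
gradient flow on an explicit ball. Proofs are collected in the appendix.

\section{Preliminaries on networks and Fr\'echet means}

\subsection{Networks and the GW distance}

A \emph{network} $X=(X,\omega_X,\mu_X)$ consists of a Polish space, a fully
supported Borel probability measure $\mu_X$, and a function
$\omega_X\in L^2(X^2):=L^2(X^2,\mu_X^{\otimes2})$. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. For a coupling
$\nu$ of $\mu_X$ and $\mu_Y$, put
\[
\dis_{X,Y}(\nu)^2=\iint\big(\omega_X(x,x')-\omega_Y(y,y')\big)^2
\,d\nu(x,y)\,d\nu(x',y'),\qquad d(X,Y)=\min_\nu\dis_{X,Y}(\nu).
\]
The minimum is attained and $d$ is a pseudometric
\cite[Propositions 2.12 and 2.14]{BMNN}. We omit the customary factor $1/2$, so
that distances and tangent norms have the same scale. The class of networks at
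distance zero from $X$ is $[X]$, and the space of classes is $\eqN$.

Two nodes $x,y$ of a finite network are \emph{twins} if
$\omega_X(x,\cdot)=\omega_X(y,\cdot)$ and $\omega_X(\cdot,x)=\omega_X(\cdot,y)$.
This is an equivalence relation. Merging twins does not change $[X]$, so each
finite network has a \emph{twin-free} representative. All other representatives
are blow-ups of it, in the following standard sense.

\begin{lemma}\label{lem:blowup}
If $X$ is finite and twin-free and $Z\in[X]$, there is a measure-preserving map
$\pi:Z\to X$ with $\omega_Z=\pi^*\omega_X$ almost everywhere.
\end{lemma}

We fix such a map for each $Z$ and write $Z_x=\pi^{-1}(x)$.

\subsection{Matrices and relabelings}

Unless other weights are specified, a matrix $A\in\R^{n\times n}$ is regarded as
a network on $\{1,\dots,n\}$ with the uniform measure. Thus $\|A\|=|A|/n$, where
$|\cdot|$ is the Frobenius norm. Every finite network with rational node weights
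has a representative of this form, possibly with twins.

For a permutation $\sigma$, let $A^\sigma_{ij}=A_{\sigma(i)\sigma(j)}$, and let
$\Aut(A)=\{\sigma:A^\sigma=A\}$. We call $A$ \emph{rigid} if $\Aut(A)$ is
trivial. Rigid matrices are twin-free.

\begin{definition}
Put $c_{xy}=A_{xx}+A_{yy}-A_{xy}-A_{yx}$. With $\min\emptyset=\infty$, define
\begin{equation}\label{eq:r}
r(A)=\min\Bigg\{\ \min_{\sigma\notin\Aut(A)}\frac{\|A-A^\sigma\|}{2},\quad
\min_{\substack{(x\,y)\in\Aut(A)\\ x,y\text{ not twins}}}\frac{|c_{xy}|}{2n}
\ \Bigg\}.
\end{equation}
Define $r_3(A)\ge r(A)$ by the same formula, with $\sigma$ restricted to
transpositions and $3$-cycles.
\end{definition}

\subsection{Tangent vectors and Fr\'echet means}

Following \cite{sturm,CN}, a tangent vector at $[X]$ is represented by a function
$f\in L^2(Z^2)$ with $Z\in[X]$. Two functions represent the same vector $[f]$ if
they agree along a coupling of zero distortion between their underlying networks.
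The exponential map is $\exp_{[X]}([f])=[Z+f]$, where
$Z+f=(Z,\omega_Z+f,\mu_Z)$.

\begin{definition}
A function $f\in L^2(Z^2)$ is \emph{minimizing} if $d(Z,Z+f)=\|f\|$. The
\emph{injectivity radius} $\inj(Z)$ is the supremum of those $s\geq 0$ such that
every $f\in L^2(Z^2)$ with $\|f\|<s$ is minimizing.
\end{definition}

By the triangle inequality, $f$ is minimizing exactly when $t\mapsto[Z+tf]$,
$0\le t\le1$, is a geodesic of length $\|f\|$. This is the property established
in the proof of \cite[Proposition 5]{CN}. The radius depends on the
representative $Z$, and Corollary \ref{cor:blowup} describes this dependence.

The \emph{Fr\'echet functional} of finite networks $Y_1,\dots,Y_m$ is
$F(X)=\frac1m\sum_k d(X,Y_k)^2$. A \emph{Fr\'echet mean} is a minimizer of $F$
over all of $\eqN$.

\section{Local metric geometry of $\eqN$}

\subsection{Optimal couplings}

We first show that splitting a node has a definite minimum cost at an optimum.

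\begin{theorem}\label{thm:hard}
Let $A,B\in\R^{n\times n}$ satisfy $d(B,A)<r_3(A)$. Then every optimal coupling
sends each node of $B$ into a single twin class of $A$. Consequently
\[
d(B,A)=\min_\sigma\|B-A^\sigma\|,
\]
and if $A$ is twin-free, every optimal coupling is given by a permutation.
\end{theorem}

The threshold depends only on $A$ and can be computed in polynomial time. The
strict inequality cannot be relaxed (Example \ref{ex:sharp}).

\subsection{Exponential map}

\begin{theorem}[Exact injectivity radius]\label{thm:inj}
For every $n$ and every $A\in\R^{n\times n}$,
\[
\inj(A)=r(A).
\]
Moreover, if $\|f\|<r(A)$, then the optimal couplings of $A+f$ with $A$ are
exactly the couplings of $A$ with itself that have zero distortion.
\end{theorem}

The first term of \eqref{eq:r} is the obstruction that is already present for
hard matchings. The second comes from mixing two interchangeable nodes. The
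theorem says that soft matchings create no other obstruction at a smaller radius.

\subsection{Log map}

The exponential map can be inverted on the whole ball of Theorem \ref{thm:inj}.
In particular the radius need not be halved, as it is in \cite[Lemma 6]{CN}.

\begin{corollary}\label{cor:log}
Let $f,g\in\R^{n\times n}$ have norms less than $r(A)$. If
$\exp_{[A]}([f])=\exp_{[A]}([g])$, then $[f]=[g]$. Every $B\in\R^{n\times n}$
with $d(A,B)<r(A)$ is a relabeling of $A+f$ for some such $f$.
\end{corollary}

\subsection{Geodesic directions}

Now let $X$ be a finite twin-free network with at least two nodes, weight matrix
$A$, and arbitrary node weights $p_x$. (At a one-node network every tangent
vector is minimizing.) For $Z\in[X]$, $f\in L^2(Z^2)$, $z\in Z$ and $y\in X$,
define
\begin{gather*}
g_f(z,y)=\int\Big[f(z,z')\big(A_{y,\pi z'}-A_{\pi z,\pi z'}\big)
+f(z',z)\big(A_{\pi z',y}-A_{\pi z',\pi z}\big)\Big]\,d\mu_Z(z'),\\
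\theta(f)=\operatorname*{ess\,sup}_{z\in Z}\ \max_{y\in X}g_f(z,y)\in[0,\infty].
\end{gather*}
The number $g_f(z,y)$ measures how strongly $f$ favors reassigning $z$ to $y$.
It vanishes for $y=\pi z$.

\begin{theorem}\label{thm:directions}
There are $\epsilon,C>0$, depending only on $X$, such that for all $Z\in[X]$ and
$f\in L^2(Z^2)$:
\begin{enumerate}
\item[(i)] if $\|f\|+\theta(f)<\epsilon$, then $f$ is minimizing;
\item[(ii)] if $f$ is minimizing, then $\theta(f)\le C(1+\|f\|)$.
\end{enumerate}
Hence $tf$ is minimizing for some $t>0$ if and only if $\theta(f)<\infty$.
\end{theorem}

Since $\theta(f)\le4\|A\|_\infty\|f\|_\infty$, part (i) implies
\cite[Proposition 5]{CN}. Note that $\theta(f)$ involves only the integrals of
$f(z,\cdot)$ and $f(\cdot,z)$ over the finitely many sets $Z_x$. If these vanish,
an $L^2$ bound suffices uniformly over all blow-ups. Without such a restriction,
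the radius is governed by the lightest node.

\begin{corollary}\label{cor:blowup}
Let $s(Z)=\inf\{\mu_Z(E):\mu_Z(E)>0\}$. There is $K>0$, depending only on $X$,
such that
\[
K^{-1}\sqrt{s(Z)}\le\inj(Z)\le K\sqrt{s(Z)}\qquad\text{for all }Z\in[X].
\]
For $1\le\alpha<\infty$, no positive bound on $\|f\|_{L^\alpha}$ that is
independent of $Z$ forces $f$ to be minimizing.
\end{corollary}

\subsection{Gradients}

Let $X$ be any finite twin-free network with weight matrix $A$. We say that $F$
\emph{has a gradient} at $[X]$ if, for each $Z\in[X]$, the function
$f\mapsto F(Z+f)$ on the Hilbert space $L^2(Z^2)$ is differentiable at $0$.

\begin{definition}
A finite network $Y$ is \emph{uniquely aligned} to $X$, with matrix
$B\in\R^{X\times X}$, if every optimal coupling $q$ of $X$ with $Y$ satisfies
$\omega_Y(y,y')=B_{xx'}$ for all $(x,y),(x',y')\in\operatorname{supp}q$.
\end{definition}

\begin{theorem}\label{thm:gradient}
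The functional $F$ has a gradient at $[X]$ if and only if each $Y_k$ is uniquely
aligned to $X$. In that case let $B_k$ be the corresponding matrices and
$\bar B=\frac1m\sum_kB_k$. Then, uniformly over $Z\in[X]$,
\[
F(Z+f)=F(X)+\big\langle f,\,2\pi^*(A-\bar B)\big\rangle+o(\|f\|).
\]
The condition holds whenever $[X]$ is a local minimizer of $F$.
\end{theorem}

\begin{remark}
The matrix $2(A-\bar B)$ is the one found in \cite[Proposition 8]{CN}, where no
uniqueness hypothesis appears. The derivation there uses optimal couplings for
the perturbed network that converge to the chosen alignment, and these need not
exist (Example \ref{ex:sharp}). Theorem \ref{thm:gradient} identifies the
hypothesis that is needed. It is in the spirit of Danskin's theorem
\cite{danskin}, with the added feature that tangent vectors on blow-ups detect
split nodes even when the optimal coupling is unique.
\end{remark}

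Theorem \ref{thm:inj} lets us verify this hypothesis from distances alone.

\begin{corollary}\label{cor:mean}
Let $A\in\R^{n\times n}$ be rigid, $n\ge2$, and let
$Y_1,\dots,Y_m\in\R^{n\times n}$.
\begin{enumerate}
\item[(i)] If $d(A,Y_k)<r(A)$ for all $k$, then $F$ has gradient $2(A-\bar B)$ at
$[A]$, where $B_k$ is the relabeling of $Y_k$ nearest to $A$.
\item[(ii)] If $d(A,Y_k)<r(A)/3$ for all $k$, then $[\bar B]$ is the only
Fr\'echet mean in $\eqN$. At every $A'$ with $\|A'-A\|<r(A)/3$, we have
$F(A')=F(\bar B)+\|A'-\bar B\|^2$, and $F$ has gradient $2(A'-\bar B)$.
\end{enumerate}
\end{corollary}

In case (ii), the curve $\bar B+e^{-2t}(A'-\bar B)$ therefore solves the gradient
flow equation from $A'$. The averaging iteration of \cite{CN}, seeded at $A'$ and
run with optimal couplings, reaches the mean in one step and creates no new
nodes.

\section{Examples}

\begin{example}[Simple graphs]
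Let $A$ be the adjacency matrix of a simple graph on $n$ vertices. If $\sigma$
sends exactly $e(\sigma)$ edges to non-edges, then $|A-A^\sigma|^2=4e(\sigma)$.
If $(x\,y)\in\Aut(A)$, then either $x,y$ are twins, or they are adjacent and
$c_{xy}=-2$. So $\inj(A)=1/n$ if two vertices have the same closed neighborhood,
and otherwise
\[
\inj(A)=\frac1n\min_{\sigma\notin\Aut(A)}\sqrt{e(\sigma)}.
\]
For the cycle on $n\ge4$ vertices this is $\sqrt2/n$. Indeed, reversing an arc
replaces two edges, and an $n$-cycle is determined by any $n-1$ of its edges.
\end{example}

\begin{example}[Random weights]
Let $A$ have independent standard Gaussian entries. If $\sigma$ moves $j\ge2$
nodes, then $|A-A^\sigma|^2$ is a quadratic form in these entries with
eigenvalues in $[0,4]$ and mean $T_j=2j(2n-j)\geq 2jn$. By the Hanson-Wright
inequality \cite{RV}, for $0<t<1$ it differs from $T_j$ by more than $tT_j$ with
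probability at most $2e^{-ct^2T_j}$, where $c>0$ is absolute. There are at most
$n^j$ such permutations, and $\min_jT_j=8(n-1)$. A union bound gives
\[
\inj(A)=(1+o(1))\sqrt{2/n}\qquad\text{in probability.}
\]
By the pigeonhole principle, the smallest gap between entries of $A$ is at most
$n^{-2+o(1)}$ with high probability. So every vector covered by the bound of
\cite{CN} has norm at most $n^{-2+o(1)}$.
\end{example}

\begin{example}[Sharpness]\label{ex:sharp}
Let $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and let all
entries of $B$ equal $1/2$. Then $d(B,A)=1/2=r_3(A)$ and every coupling is
optimal. So Theorem \ref{thm:hard} can fail at its threshold.

Next let $\Gamma$ be the adjacency matrix of a directed triangle, and put
\[
A=\Gamma+\operatorname{diag}(1,0,0),\quad
B=\Gamma+\operatorname{diag}(\tfrac12,\tfrac12,0),\quad
B'=\Gamma+\operatorname{diag}(\tfrac12,0,\tfrac12).
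\]
Here $|A-A^\sigma|$ equals $\sqrt2$ for $3$-cycles and is at least $\sqrt6$ for
transpositions. Thus $A$ is rigid and $r(A)=\|B-A\|=\|B'-A\|$. By Theorem
\ref{thm:inj} and continuity, $d(A,B)=r(A)$. Since $B'\neq B$ is a relabeling of
$B$, the network $B$ is not uniquely aligned to $A$. So $d(\cdot,B)^2$ has no
gradient at $[A]$, and Corollary \ref{cor:mean}(i) can fail at its threshold.
\end{example}

\section{Discussion}

For uniform representatives, the $L^2$ question of \cite{CN} has the exact answer
\eqref{eq:r}. For general representatives of a finite network, we have determined
the radius only up to constants that depend on the network, and a closed formula
remains open. We also do not know the best constant in place of $1/3$ in
Corollary \ref{cor:mean}(ii). Finally, our convergence statement is local. It
does not address widely spread data, for which optimal couplings can split nodes.

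\appendix

\section{Identities for short cycles}

We identify a permutation $\sigma$ with the matrix satisfying
$\sigma^Te_i=e_{\sigma(i)}$. Then
$(\sigma A\tau^T)_{ij}=A_{\sigma(i)\tau(j)}$ and $A^\sigma=\sigma A\sigma^T$.
The Frobenius inner product is $\langle\cdot,\cdot\rangle_F$. Put
\[
\beta(u,v)=\tfrac12(u^TAv+v^TAu),\qquad
\delta_{xy}^2=|(e_x-e_y)^TA|^2+|A(e_x-e_y)|^2 .
\]
Thus $c_{xy}=\beta(e_x-e_y,e_x-e_y)$, and $\delta_{xy}=0$ exactly when $x,y$ are
twins.

\begin{lemma}\label{lem:cycles}
For a transposition $\tau=(x\,y)$,
\begin{equation}\label{eq:two}
|A-A^\tau|^2=|\tau A-A\tau^T|^2=2\delta_{xy}^2-2c_{xy}^2.
\end{equation}
For a $3$-cycle $\gamma$ on $\{x,y,z\}$, put $u=e_z-e_x$, $v=e_y-e_x$ and
$\kappa=\beta(u,v)^2-\beta(u,u)\beta(v,v)$. Then
\begin{equation}\label{eq:three}
|\gamma A-A\gamma^T|^2\ge|A-A^\gamma|^2-2\kappa,\qquad
2\kappa\le c_{xy}^2+c_{yz}^2+c_{xz}^2 .
\end{equation}
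\end{lemma}

\begin{proof}
The first equality in \eqref{eq:two} holds because $\tau$ is symmetric and
orthogonal. With $w=e_x-e_y$ we have $\tau=I-ww^T$, so
$\tau A-A\tau^T=Aww^T-ww^TA$. Now expand the square, using $|w|^2=2$ and
$\langle Aww^T,ww^TA\rangle_F=c_{xy}^2$.

For \eqref{eq:three}, let $J=\gamma-\gamma^T=\pm(uv^T-vu^T)$. We have
\begin{align*}
|A-A^\gamma|^2&=2|A|^2-\langle\gamma A\gamma^T+\gamma^TA\gamma,A\rangle_F,\\
|\gamma A-A\gamma^T|^2&=2|A|^2-\langle\gamma A\gamma+\gamma^TA\gamma^T,A\rangle_F.
\end{align*}
The first line minus the second is
\[
\langle JAJ,A\rangle_F=2(u^TAv)(v^TAu)-2(u^TAu)(v^TAv)\le2\kappa.
\]
Finally, $2\beta(u,v)=c_{xy}+c_{xz}-c_{yz}$, which gives
$2\kappa=c_{xy}^2+c_{yz}^2+c_{xz}^2-\frac12(c_{xy}+c_{yz}+c_{xz})^2$.
\end{proof}

\section{Proofs}

\subsection{Uniform weights}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
If all nodes of $A$ are twins, there is nothing to prove. Otherwise
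$R:=n\,r_3(A)$ is finite. By \eqref{eq:two}, for nodes $x,y$ that are not twins,
\begin{equation}\label{eq:sep}
\delta_{xy}^2\ge2R^2+c_{xy}^2\ \text{ if }(x\,y)\notin\Aut(A),\qquad
\delta_{xy}^2=c_{xy}^2\ge4R^2\ \text{ if }(x\,y)\in\Aut(A).
\end{equation}
For permutations $\sigma,\tau$, let $h(\sigma,\tau)$ count the indices $i$ for
which $\sigma(i)$ and $\tau(i)$ are not twins. Put
$M_{\sigma,\tau}=\frac12(\sigma A\tau^T+\tau A\sigma^T)$ and
\begin{align}
\ell(\sigma,\tau)&=|\sigma A-\tau A|^2+|A\sigma^T-A\tau^T|^2
=\sum_i\delta^2_{\sigma(i)\tau(i)}\ \ge\ 2R^2h(\sigma,\tau),\label{eq:ell}\\
G(\sigma,\tau)&=\tfrac12|B-\sigma A\tau^T|^2+\tfrac12|B-\tau A\sigma^T|^2
=|B-M_{\sigma,\tau}|^2+\tfrac14|\sigma A\tau^T-\tau A\sigma^T|^2.\label{eq:G}
\end{align}
We use two invariances. First, call $\sigma,\tau$ \emph{equivalent} if
$h(\sigma,\tau)=0$. The functions $h,\ell,G$ depend only on the equivalence
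classes of their arguments. Second, replacing $A$ by $A^\psi$ and each $\sigma$
by $\psi^{-1}\circ\sigma$ preserves $R,h,\ell,G$. So any one permutation $\psi$
may be normalized to be the identity.

Any vectors satisfy
$\frac1k\sum_{a=1}^k|B-V_a|^2\ge\frac1{k^2}\sum_{a<b}|V_a-V_b|^2$. Apply this to
$V_a=\sigma_aA\psi^T$ and to $V_a=\psi A\sigma_a^T$, and average. For arbitrary
permutations this gives
\begin{equation}\label{eq:var}
\frac1k\sum_{a=1}^kG(\sigma_a,\psi)\ge\frac1{2k^2}\sum_{a<b}\ell(\sigma_a,\sigma_b).
\end{equation}

\medskip\noindent\emph{Step 1: optimality conditions.}
Let $P/n$ be an optimal coupling of $B$ with $A$, and let $D=n^2d(B,A)^2<R^2$.
By Birkhoff's theorem, the doubly stochastic matrix $P$ is a convex combination
of permutation matrices. Collecting equivalent ones, we obtain a set $\Sigma$ of
pairwise inequivalent permutations and a strictly positive probability vector $w$
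on $\Sigma$ with
\[
D=\sum_{i,j,x,y}P_{ix}P_{jy}(B_{ij}-A_{xy})^2
=\sum_{\sigma,\tau\in\Sigma}w_\sigma w_\tau G(\sigma,\tau).
\]
If $\Sigma=\{\sigma\}$, then $P$ sends each $i$ into the twin class of
$\sigma(i)$ and $D=|B-A^\sigma|^2$, which proves the theorem. Assume from now on
that $|\Sigma|\ge2$.

Every probability vector on $\Sigma$ defines a coupling. Hence $w$ is an interior
minimizer of this quadratic form on the simplex. The first and second order
conditions give, for $\sigma,\tau\in\Sigma$,
\begin{equation}\label{eq:kkt}
\sum_{\psi\in\Sigma}w_\psi G(\sigma,\psi)=D,\qquad
G(\sigma,\sigma)+G(\tau,\tau)\ge2G(\sigma,\tau).
\end{equation}
Since $D<R^2$, the first condition implies:
\begin{equation}\label{eq:star}
\text{there are no }\sigma_1,\dots,\sigma_k\in\Sigma\text{ with }\quad
\frac1k\sum_{a=1}^kG(\sigma_a,\psi)\ge R^2\quad\text{for all }\psi\in\Sigma.
\end{equation}
We will contradict \eqref{eq:star}.

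\medskip\noindent\emph{Step 2: only short cycles occur.}
By \eqref{eq:var} with $k=2$ and \eqref{eq:star}, we have
$\ell(\sigma,\tau)<8R^2$ on $\Sigma$. So $h\le3$ on $\Sigma$, by \eqref{eq:ell}.
Taking $k=3$ shows in the same way that no three elements of $\Sigma$ have
pairwise $h=3$, because the right side of \eqref{eq:var} would be at least
$\frac1{18}\cdot3\cdot6R^2=R^2$.

Let $\sigma\ne\tau$ lie in $\Sigma$, and normalize $\sigma=\id$. Let $T$ be the
set of $i$ for which $\tau(i)$ is not a twin of $i$. The twin classes of
$(\tau(i))_{i\in T}$ are a rearrangement of those of $(i)_{i\in T}$, and differ
from them in every position. Since $1\le|T|\le3$, this forces $|T|\in\{2,3\}$ and
forces these classes to be distinct. Thus $\tau$ is equivalent to a transposition
or a $3$-cycle on $T$, and no two nodes of $T$ are twins.

Moreover, no transposition of two nodes of $T$ is an automorphism. Otherwise
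\eqref{eq:sep} would give $\ell(\id,\tau)\ge4R^2+4R^2$ for $|T|=2$, and
$\ell(\id,\tau)\ge4R^2+2R^2+2R^2$ for $|T|=3$.

\medskip\noindent\emph{Step 3: transpositions.}
We claim that
\begin{equation}\label{eq:h2}
G(\sigma,\tau)\ge R^2\qquad\text{whenever }\sigma,\tau\in\Sigma\text{ and }
h(\sigma,\tau)=2.
\end{equation}
By Step 2 we may take $\sigma=\id$ and $\tau\notin\Aut(A)$ a transposition. Then
\eqref{eq:G} and \eqref{eq:two} give $G(\id,\tau)\ge\frac14|A-A^\tau|^2\ge R^2$.

Suppose all distinct elements of $\Sigma$ have $h=2$. By \eqref{eq:h2} and the
second condition in \eqref{eq:kkt}, some $\sigma\in\Sigma$ has
$G(\sigma,\sigma)\ge R^2$. Then $G(\sigma,\psi)\ge R^2$ for all $\psi\in\Sigma$,
contradicting \eqref{eq:star}. So there are $\phi,\gamma\in\Sigma$ with
$h(\phi,\gamma)=3$.

\medskip\noindent\emph{Step 4: $3$-cycles.}
To contradict \eqref{eq:star}, it remains to prove
\begin{equation}\label{eq:goal}
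G(\phi,\psi)+G(\gamma,\psi)\ge2R^2\qquad\text{for every }\psi\in\Sigma.
\end{equation}
Fix $\psi$. By symmetry assume $h(\psi,\phi)\le h(\psi,\gamma)$. By Step 2, this
pair of numbers is $(2,2)$, $(0,3)$ or $(2,3)$. The case $(2,2)$ follows from
\eqref{eq:h2}. In the other cases, normalize $\psi=\id$ and take $\gamma$ to be a
$3$-cycle on a set $T$ as in Step 2. Write $N=\gamma A-A\gamma^T$, and let
$\kappa$ be as in Lemma \ref{lem:cycles}.

\smallskip\emph{Case $(0,3)$ with $\gamma\notin\Aut(A)$.}
Here $\phi=\id$. The parallelogram law gives
$|A-M_{\gamma,\id}|^2+\frac14|N|^2=\frac12\ell(\id,\gamma)$. So by \eqref{eq:G},
\[
G(\id,\id)+G(\gamma,\id)\ge\tfrac12|A-M_{\gamma,\id}|^2+\tfrac14|N|^2
=\tfrac14\ell(\id,\gamma)+\tfrac18|N|^2 .
\]
Let $S$ be the sum of $c_{xy}^2$ over the three pairs in $T$. Step 2 and
\eqref{eq:sep} give $\ell(\id,\gamma)\ge6R^2+S$, and \eqref{eq:three} gives
$|N|^2\ge4R^2-S$. This proves \eqref{eq:goal}.

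\smallskip\emph{Case $(0,3)$ with $\gamma\in\Aut(A)$.}
Now $G(\gamma\circ\sigma,\gamma\circ\tau)=G(\sigma,\tau)$ for all $\sigma,\tau$.
Hence $G(\gamma,\gamma)=G(\id,\id)$ and $G(\gamma^2,\id)=G(\gamma,\id)$. Applying
\eqref{eq:var} to $\id,\gamma,\gamma^2$, which have pairwise $h=3$, yields
\[
\tfrac13G(\id,\id)+\tfrac23G(\gamma,\id)\ge R^2.
\]
The second condition in \eqref{eq:kkt} gives $G(\id,\id)\ge G(\gamma,\id)$.
Together these prove \eqref{eq:goal}.

\smallskip\emph{Case $(2,3)$.}
Take $\phi=(i\,j)\notin\Aut(A)$. If neither of $i,j$ lay in $T$, we would have
$h(\phi,\gamma)=5$. If both did, we would have $h(\phi,\gamma)=2$. So we may
assume $i\notin T$ and $j\in T$. The index $i$ and the two indices in
$T\setminus\{j\}$ already account for $h(\phi,\gamma)=3$. Hence $\phi(j)=i$ is a
twin of $\gamma(j)$. After naming the nodes suitably,
\[
\phi=(1\,4),\qquad\gamma:2\mapsto3\mapsto4\mapsto2,\qquad
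1\text{ and }2\text{ are twins}.
\]
Since $\gamma$ sends the twins $1,2$ to the non-twins $1,3$, it is not an
automorphism. Let $Q=\phi-\gamma$ and
$H=M_{\phi,\id}-M_{\gamma,\id}=\frac12(QA+AQ^T)$. By \eqref{eq:G} and Lemma
\ref{lem:cycles},
\[
G(\phi,\id)+G(\gamma,\id)\ge\tfrac12|H|^2+\tfrac14|A-A^\phi|^2+\tfrac14|N|^2
\ge2R^2+\tfrac12\big(|H|^2-\kappa\big).
\]
We must show $|H|^2\ge\kappa$. Consider the orthonormal vectors
\[
\xi_1=\frac{e_1-e_2}{\sqrt2},\qquad\xi_2=\frac{e_4-e_3}{\sqrt2},\qquad
\xi_3=\frac{e_3+e_4-e_1-e_2}{2}.
\]
The matrix $Q^T$ sends $e_1,e_2,e_3,e_4$ to $e_4-e_1$, $e_2-e_3$, $e_3-e_4$,
$e_1-e_2$, respectively. Therefore
\[
Q^T\xi_1=\sqrt2\,\xi_3,\qquad Q^T\xi_2=\xi_1+\xi_2,\qquad
Q^T\xi_3=\sqrt2\,(\xi_1-\xi_2).
\]
Put $b_{st}=\beta(\xi_s,\xi_t)$. As $1,2$ are twins, $\beta(\xi_1,\cdot)=0$. With
respect to these vectors, the symmetric part of $H$ has entries
$\frac12[\beta(Q^T\xi_s,\xi_t)+\beta(\xi_s,Q^T\xi_t)]$. The entries in positions
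$(1,3)$ and $(3,1)$ equal $b_{33}/\sqrt2$, the entry $(2,2)$ equals $b_{22}$, and
the entry $(3,3)$ equals $-\sqrt2\,b_{23}$. So
\[
|H|^2\ge b_{22}^2+b_{33}^2+2b_{23}^2.
\]
Modulo $\xi_1$, we have $e_4-e_2\equiv\xi_3+\xi_2/\sqrt2$ and
$e_3-e_2\equiv\xi_3-\xi_2/\sqrt2$. Hence $\kappa=2b_{23}^2-2b_{22}b_{33}$, and
$|H|^2-\kappa\ge(b_{22}+b_{33})^2\ge0$.

This proves \eqref{eq:goal} in all cases, and with it the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inj}]
Let $\|f\|<r(A)$ and $B=A+f$. Then $d(B,A)\le\|f\|<r_3(A)$. By Theorem
\ref{thm:hard}, each optimal coupling sends every $i$ into the twin class of
$\sigma(i)$, for some permutation $\sigma$. Its distortion is
$\|B-A^\sigma\|\le\|f\|$. Thus $\|A-A^\sigma\|\le2\|f\|<2r(A)$, so
$\sigma\in\Aut(A)$. It follows that $d(B,A)=\|f\|$, and that the coupling has zero
distortion between $A$ and itself. Conversely, any coupling with the latter
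property has distortion $\|f\|$ between $B$ and $A$. This proves the second
assertion, and $\inj(A)\ge r(A)$.

For the opposite inequality, first let $\sigma\notin\Aut(A)$ and
$f=t(A^\sigma-A)$ with $t>1/2$. Then
$d(A+f,A)\le\|A+f-A^\sigma\|=|1-t|\,\|A^\sigma-A\|<\|f\|$. Letting
$t\downarrow1/2$ gives $\inj(A)\le\frac12\|A-A^\sigma\|$.

Next let $(x\,y)\in\Aut(A)$ with $x,y$ not twins. By \eqref{eq:two},
$c_{xy}\ne0$. With $v=e_x-e_y$, the doubly stochastic matrix $P=I-\frac12vv^T$ is
an orthogonal projection that commutes with $A$. Hence
\[
L:=A-PAP^T=(I-P)A(I-P)=\tfrac14c_{xy}vv^T,\qquad
\langle A,L\rangle_F=|L|^2=\tfrac14c_{xy}^2 .
\]
Any doubly stochastic $P'$ satisfies
$n^2\dis_{B,A}(P'/n)^2=|A|^2+|B|^2-2\langle B,P'AP'^T\rangle_F$. For $B=A-tL$ and
$t>1$, we obtain
\[
n^2\big(\dis_{B,A}(P/n)^2-\|B-A\|^2\big)=2\langle B,L\rangle_F=2(1-t)|L|^2<0 .
\]
So $-tL$ is not minimizing, and $\inj(A)\le\|L\|=|c_{xy}|/(2n)$.
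\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:log}]
Let $\nu$ couple $A+f$ and $A+g$ with zero distortion. By Theorem \ref{thm:inj},
\[
\dis_{A+f,A}(\nu)=\|g\|=d(A+g,A)=d(A+f,A).
\]
So $\nu$ is optimal between $A+f$ and $A$, and the same theorem gives
$\dis_{A,A}(\nu)=0$. Therefore $f$ and $g$ agree along $\nu$, which means
$[f]=[g]$. The second assertion follows from Theorem \ref{thm:hard}.
\end{proof}

\subsection{Arbitrary weights and blow-ups}

For a coupling $\nu$ of $Z$ with a finite network $Y$, let $\nu_z\in\R^Y$ be the
conditional distribution given $z$.

\begin{proof}[Proof of Lemma \ref{lem:blowup}]
Let $\nu$ couple $Z$ and $X$ with zero distortion. By Fubini's theorem, for almost
every $z$ and every $x$ with $\nu_z(x)>0$, we have
$\omega_Z(z,z')=\omega_X(x,x')$ and $\omega_Z(z',z)=\omega_X(x',x)$ for
$\nu$-almost every $(z',x')$. Every $x'$ has positive mass, so any two such $x$
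are twins, hence equal. Thus $\nu_z$ is a point mass $e_{\pi z}$, and $\pi$ has
the required properties.
\end{proof}

The same argument shows that a zero-distortion coupling of a finite twin-free
network $X$ with itself is given by an \emph{automorphism}, meaning a permutation
that preserves both its matrix $A$ and its node weights $p$.

Let $Z\in[X]$, let $\nu$ couple $Z$ with a finite network $Y$, and let
$q=(\pi\times\id)_\#\nu$. Put $\omega_Y^\nu(z,z')=\nu_z^T\omega_Y\nu_{z'}$.
Expanding the square gives
\begin{equation}\label{eq:expand}
\dis_{Z+f,Y}(\nu)^2=\dis_{X,Y}(q)^2+2\langle f,\omega_Z-\omega_Y^\nu\rangle+\|f\|^2 .
\end{equation}
Every coupling $q$ of $X$ with $Y$ arises from its \emph{lift}, defined by
$\nu_z=q(\pi z,\cdot)/p_{\pi z}$.

\begin{proof}[Proof of Theorem \ref{thm:directions}]
Let
$\Delta_{xy}^2=\sum_{x'}p_{x'}[(A_{xx'}-A_{yx'})^2+(A_{x'x}-A_{x'y})^2]$. Let
$\Delta_->0$ and $\Delta_+$ be the least and greatest values of $\Delta_{xy}$ for
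$x\ne y$.

We first show that there is $a>0$ with the following property. For every coupling
$q$ of $X$ with itself, some automorphism $\sigma$ satisfies
\begin{equation}\label{eq:growth}
\dis_{X,X}(q)^2\ge a\,q\{(x,y):y\ne\sigma(x)\}.
\end{equation}
Consider the relatively open set $U_\sigma$ where $q(x,\sigma(x))>p_x/2$ for all
$x$. In the double sum defining the distortion, keep only the terms in which
exactly one of the two pairs lies on the graph of $\sigma$. This gives
\eqref{eq:growth} on $U_\sigma$ with constant $\Delta_-^2/2$. Outside
$\bigcup_\sigma U_\sigma$ the distortion does not vanish, so it has a positive
lower bound by compactness. This proves \eqref{eq:growth}.

For a coupling $\nu$ of $Z$ with $X$, write $\nu_z=e_{\pi z}+\eta_z$. Then
\eqref{eq:expand} becomes
\begin{multline}\label{eq:split}
\dis_{Z+f,X}(\nu)^2-\|f\|^2=\dis_{X,X}(q)^2
-2\int\sum_y\nu_z(y)g_f(z,y)\,d\mu_Z(z)\\
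-2\iint f(z,z')\,\eta_z^TA\eta_{z'}\,d\mu_Z(z)\,d\mu_Z(z').
\end{multline}

(i) Composing $\nu$ with an automorphism of $X$ leaves both distortions
unchanged. So we may assume that \eqref{eq:growth} holds with $\sigma=\id$. It
then reads $\dis_{X,X}(q)^2\ge a\rho$, where $\rho=\int(1-\nu_z(\pi z))\,d\mu_Z$.
As $g_f(z,\pi z)=0$, the single integral in \eqref{eq:split} is at most
$\theta(f)\rho$. As $|\eta_z|^2\le2(1-\nu_z(\pi z))$, the Cauchy-Schwarz
inequality bounds the double integral by $2|A|\,\|f\|\rho$. Hence
\[
\dis_{Z+f,X}(\nu)^2-\|f\|^2\ge\big(a-2\theta(f)-4|A|\,\|f\|\big)\rho,
\]
and $\epsilon=a/(2+4|A|)$ works.

(ii) Let $x\ne y$, and let $E\subset Z_x$ have positive measure. Write $\avg_E$
for the average over $E$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:avg}
|\avg_Eg_f(\cdot,y)|\le\Delta_+\|f\|\sqrt{2/\mu_Z(E)}.
\end{equation}
For small $t>0$, define a coupling that exchanges mass $t$ between $E$ and $Z_y$
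by
\[
\eta_z=t\Big(\frac{\mathbf 1_E(z)}{\mu_Z(E)}-\frac{\mathbf 1_{Z_y}(z)}{p_y}\Big)(e_y-e_x).
\]
For this coupling, \eqref{eq:split} equals
$2t\big[\Delta_{xy}^2-\avg_Eg_f(\cdot,y)-\avg_{Z_y}g_f(\cdot,x)\big]+O(t^2)$. If
$f$ is minimizing, the bracket is nonnegative. Apply \eqref{eq:avg} to $Z_y$ and
take the supremum over $E,x,y$. We get
$\theta(f)\le\Delta_+^2+\Delta_+\|f\|\sqrt{2/\min_yp_y}$.

The last assertion follows from $\theta(tf)=t\theta(f)$ for $t>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:blowup}]
If $s(Z)>0$, then \eqref{eq:avg} gives $\theta(f)\le\Delta_+\|f\|\sqrt{2/s(Z)}$.
The lower bound now follows from Theorem \ref{thm:directions}(i).

For the upper bound, take $x\neq y$ and $E\subset Z_x$ of positive measure, and
set
\[
f_E(z,z')=\mathbf 1_E(z)(A_{y,\pi z'}-A_{x,\pi z'})
+\mathbf 1_E(z')(A_{\pi z,y}-A_{\pi z,x}).
\]
With implied constants depending only on $X$, we have
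$\|f_E\|_{L^\alpha}=O(\mu_Z(E)^{1/\alpha})$, and
$g_{f_E}(z,y)=\Delta_{xy}^2+O(\mu_Z(E))$ for $z\in E$. Put
$\lambda=2C/\Delta_-^2$. There is then $s_0>0$, depending only on $X$, such that
$\theta(\lambda f_E)>C(1+\|\lambda f_E\|)$ whenever $\mu_Z(E)<s_0$. By Theorem
\ref{thm:directions}(ii), $\lambda f_E$ is not minimizing. Every set of positive
measure contains such an $E$ inside some fiber $Z_x$. This proves the upper bound
when $s(Z)<s_0$. It also proves the assertion about $L^\alpha$, since blow-ups can
have arbitrarily light nodes.

If $s(Z)\ge s_0$, it suffices to show $\inj(Z)\le2\|\omega_X\|$. Take
$f=-2\omega_Z$. The product coupling of $Z+f$ with $Z$ has squared distortion
$2\|\omega_Z\|^2+2(\iint\omega_Z)^2$. This is less than $\|f\|^2$ because
$\omega_Z$ is not constant.
\end{proof}

\subsection{Gradients and means}

\begin{proof}[Proof of Theorem \ref{thm:gradient}]
Suppose $Y$ is uniquely aligned to $X$ with matrix $B$. Let $e(q)$ be the
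distortion of $q$ between $(X,B,\mu_X)$ and $Y$. This is a continuous function
that vanishes on the optimal couplings of $X$ with $Y$. In the notation of
\eqref{eq:expand}, Jensen's inequality gives $\|\omega_Y^\nu-\pi^*B\|\le e(q)$.

Apply \eqref{eq:expand} first to the lift of an optimal coupling of $X$ with $Y$,
and then to an optimal coupling $\nu$ of $Z+f$ with $Y$. Writing $q$ for the
projection of the latter, we get
\[
-2e(q)\|f\|\le d(Z+f,Y)^2-d(X,Y)^2-2\langle f,\pi^*(A-B)\rangle\le\|f\|^2 .
\]
The triangle inequality gives $\dis_{X,Y}(q)\le d(X,Y)+2\|f\|$. The couplings of
$X$ with $Y$ form a compact set, so $e(q)\to0$ as $\|f\|\to0$, uniformly in $Z$.
Averaging over $Y_1,\dots,Y_m$ proves sufficiency and the stated expansion.

Conversely, fix $Y=Y_k$ and an optimal coupling $q_0$ of $X$ with $Y$. Let $q$ be
any optimal coupling, and let $Z=(\operatorname{supp}q,\pi^*A,q)$, where
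$\pi(x,y)=x$. There are two natural optimal couplings of $Z$ with $Y$: the
coupling $\nu$ with $\nu_{(x,y)}=e_y$, and the lift $\nu^0$ of $q_0$. Put
$f=\omega_Y^\nu-\omega_Y^{\nu^0}$.

In \eqref{eq:expand}, use $\nu$ for $Z+tf$ and $\nu^0$ for $Z-tf$. For each of
the other data networks, use one optimal coupling with $Z$ for both signs. For
$t>0$ this gives
\[
F(Z+tf)+F(Z-tf)-2F(Z)\le-\frac{2t}{m}\|f\|^2+2t^2\|f\|^2 .
\]
If $F$ has a gradient at $[X]$, the left side is $o(t)$. If $[X]$ is a local
minimizer, it is nonnegative for small $t$. In both cases $f=0$. So for all
$(x,y),(x',y')\in\operatorname{supp}q$,
\[
\omega_Y(y,y')=\frac1{p_xp_{x'}}\sum_{u,u'\in Y}q_0(x,u)\,q_0(x',u')\,\omega_Y(u,u').
\]
The right side depends only on $x,x'$ and the fixed coupling $q_0$. Hence $Y$ is
uniquely aligned to $X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
(i) By Theorem \ref{thm:hard}, $\|B_k-A\|=d(A,Y_k)<r(A)$. By Theorem
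\ref{thm:inj} and rigidity, the diagonal is the only optimal coupling of $A$ with
$B_k$. Now apply Theorem \ref{thm:gradient}.

(ii) Let $U\subset\R^{n\times n}$ be the open ball of radius $r(A)/3$ about $A$.
It contains each $B_k$, and so it contains $\bar B$. For $A',A''\in U$ and
$\sigma\ne\id$,
\[
\tfrac12\|A'-(A')^\sigma\|\ge r(A)-\|A'-A\|>\tfrac23r(A)>\|A'-A''\|.
\]
So $A'$ is rigid, and by Theorem \ref{thm:inj} the diagonal is the only optimal
coupling of $A'$ with $A''$. Thus
$F(A')=\frac1m\sum_k\|A'-B_k\|^2=F(\bar B)+\|A'-\bar B\|^2$, and Theorem
\ref{thm:gradient} gives the gradient at $A'$.

For global minimality we use the multi-marginal argument of \cite{BBS,BB}. Let
$W$ be any network. Glue optimal couplings of $W$ with $B_1,\dots,B_m$ along $W$.
Let $\omega,\omega_1,\dots,\omega_m$ be the weight functions pulled back to the
glued space, and let $\bar\omega=\frac1m\sum_k\omega_k$. Then
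\[
F(W)=\|\omega-\bar\omega\|^2+\frac1{m^2}\sum_{k<l}\|\omega_k-\omega_l\|^2
\ge\frac1{m^2}\sum_{k<l}\|B_k-B_l\|^2=F(\bar B).
\]
If equality holds, the induced coupling of each pair $B_k,B_l$ is optimal, hence
diagonal. So the $m$ node labels agree almost surely, and $\bar\omega$ is the
pullback of $\bar B$. Equality also forces $\omega=\bar\omega$, and therefore
$d(W,\bar B)=0$.
\end{proof}

\end{document}
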